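# Counting Newton Steps to Neural Level Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Newton (DeepFool) iterations are used to sample the level sets of neural networks and to estimate the margins of classifiers. Every watertight piecewise linear hypersurface is known to be the level set of a ReLU network, but the iteration need not reach it.

We ask how few iterations are possible when the network is chosen to suit the surface. Given such a hypersurface in $\mathbb R^d$, a bounded set of starting points and $\varepsilon>0$, we construct a ReLU network on which the iteration stops *exactly* on the surface within three steps, at a $(1+\varepsilon)$-closest point. On the given set, the network also approximates the signed distance with relative error $\varepsilon$.

Three is optimal in every dimension $d\ge3$. Two steps can always be made to reach the surface from a bounded set. However, for every $C$ there is a polyhedral sphere such that any network achieving this near the sphere overestimates some distances by a factor larger than $C$. For a bounded surface and $d\ge 2$, one step never suffices, and the optimal number of steps from all of $\mathbb R^d$ is $d$ or $d+1$. The results assume exact arithmetic and place no limit on network size.

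## 1 Introduction

A neural network $F:\mathbb R^d\to\mathbb R$ describes a surface, or a decision boundary, through its level set

$$\mathcal S=\{x\in\mathbb R^d \mid F(x)=0\}.$$

Atzmon et al. [4] control this set during training by way of points sampled on it. They obtain the samples from the generalized Newton iteration [5],

$$x^{+}=x-F(x)\frac{\nabla F(x)}{\|\nabla F(x)\|^2}. \tag{1}$$

They run 10–20 iterations and point out two difficulties: the iteration may miss $\mathcal S$, and it may find a zero far from its starting point. Their universality theorem shows that every watertight piecewise linear hypersurface is the level set of some ReLU network, but it does not address either difficulty. Even for an acute planar wedge, written as the maximum of two linear functions, Equation 1 can alternate between the two lines forever.

The goal of this paper is to find the strongest guarantee on the number of iterations that can be added to that theorem. For the exact signed distance function, one step gives a closest point wherever the gradient exists. This fact underlies several reconstruction methods [8, 10]. A ReLU network, however, has finitely many affine pieces, and each step projects onto one of finitely many hyperplanes. Approximating the distance function well therefore does not by itself give termination. Moreover, it takes $d$ hyperplane projections to collapse an open set to a vertex, so one might expect the number of steps to grow with $d$.

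On bounded sets it does not grow. The table summarizes our results for $d\ge2$. The upper bounds hold for every surface with a suitable network. The lower bounds hold for every network on a suitable surface.

| Requirement | Sufficient | Necessary |
|---|---|---|
| Reach the surface from a bounded set | $2$ | $2$ |
| Reach a $(1+\varepsilon)$-closest point from a bounded set | $\min\{d,3\}$ | $\min\{d,3\}$ |
| Reach a bounded surface from all of $\mathbb R^d$ | $d+1$ | $d$ |

For $d\ge3$ the difference between two and three steps is large. With three steps, the distance travelled can match the true margin to any relative accuracy. With two, no finite approximation factor holds for all surfaces.

## 2 Newton projection

### 2.1 Surfaces and trajectories

Throughout, $d\ge2$. A *watertight piecewise linear hypersurface* is a set $\mathcal M=\partial P$, where $P\ne\emptyset,\mathbb R^d$ is a finite union of closed $d$-dimensional convex polyhedra. It need not be bounded, connected, or a manifold. We write $\mathrm d_K(x)$ for the Euclidean distance from $x$ to a set $K$, and put $r=\mathrm d_{\mathcal M}$.

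ReLU networks compute exactly the continuous piecewise linear functions with finitely many pieces [3], and we identify the two notions. Brunck et al. [7] proved that each such function is computed with two hidden layers, so all our networks can be taken to have that depth. We say that $F$ *represents* $\mathcal M$ if it is negative in the interior of $P$, zero on $\mathcal M$, and positive outside $P$.

A *piece* of $F$ is an affine function that agrees with $F$ on a nonempty open set. It is *active* at the points in the closure of such a set. A *step* applies Equation 1 with the gradient of an active piece, and stays in place if that gradient is zero. A nonconstant piece thus projects $x$ orthogonally onto its zero hyperplane [4, Lemma 1]. Points of $\mathcal S$ are fixed.

A *trajectory* is a sequence $x_0,x_1,\dots$ of such steps. Our upper bounds hold for every choice among active pieces, and our lower bounds allow the best choice.

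**Relation to earlier convergence results.** Equation 1 is the binary DeepFool step [11]. Its convergence [1], and the accuracy of margins estimated by root finding [6], have been analyzed locally for smooth functions with nonvanishing gradient. Those assumptions fail at the corners of a polyhedral surface. For a maximum of affine functions with unit gradients, Equation 1 on $\{F>0\}$ is the relaxation method for linear inequalities [2, 12], which can be made finite by replacing projections with reflections. In these works the function is given. Here the step rule and the surface are given, and we design the function. We know of no earlier bound on the number of steps that covers all watertight piecewise linear hypersurfaces.

### 2.2 Steering a step

For a convex polytope $K$ and a finite set $A$ of unit vectors, define

$$\ell_a(x)=\langle a,x\rangle-\max_{y\in K}\langle a,y\rangle,\qquad g_K(x)=\max\Big\{0,\ \max_{a\in A}\ell_a(x)\Big\}.$$

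This is the standard approximation of $\mathrm d_K$ by supporting hyperplanes. It lets us aim a step at $K$.

**Lemma 1.** *For every $\delta\in(0,1)$ there is a finite $A$ such that the following holds for $A$ and all its finite supersets. First, $(1-\delta^2/2)\,\mathrm d_K\le g_K\le \mathrm d_K$. Second, if $\ell_a(x)=g_K(x)>0$, the step from $x$ using $\ell_a$ ends within $\delta\,\mathrm d_K(x)$ of the point of $K$ closest to $x$. It ends exactly at that point if $g_K(x)=\mathrm d_K(x)$.*

All proofs are in Appendix A.

## 3 Universality

### 3.1 Reaching the surface

**Theorem 1.** *Let $\mathcal M\subset\mathbb R^d$ be a watertight piecewise linear hypersurface and let $B\subset\mathbb R^d$ be bounded. Some ReLU network represents $\mathcal M$ and has $x_2\in\mathcal M$ for every trajectory with $x_0\in B$. If $\mathcal M$ is bounded, some ReLU network represents $\mathcal M$ and has $x_{d+1}\in\mathcal M$ for every trajectory with $x_0\in\mathbb R^d$.*

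A point whose orthogonal projection falls inside a facet can reach that facet in one step. We place small regions of such points throughout space, and use Lemma 1 to send every other point into one of them.

### 3.2 Reaching a nearly closest point

**Theorem 2.** *Let $\mathcal M\subset\mathbb R^d$ be a watertight piecewise linear hypersurface, let $B\subset\mathbb R^d$ be bounded, and let $\varepsilon\in(0,1)$. There is a ReLU network $F$ representing $\mathcal M$ with the following properties.*

1. *On $B$ we have $(1-\varepsilon)r\le|F|\le r$, and all active pieces have gradient norm in $[1-\varepsilon,1]$.*
2. *Every trajectory with $x_0\in B$ has $x_3\in\mathcal M$ and total length at most $(1+\varepsilon)r(x_0)$.*

*If $d=2$, every such trajectory already has $x_2\in\mathcal M$.*

The difficulty is that a nearly correct first step ends close to a closest point, which may lie on a face of low dimension. We attach two families of thin simplices, called *fins*, to each face of dimension at most $d-3$. Inner fins lie just above facets, where one step suffices. Outer fins lie where the network aims at inner fins.

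The directions from which the face itself is closest are covered by narrow pyramids whose sides aim at outer fins. Covering by pyramids with prescribed gradients is an idea from differential inclusions [9]. Here finitely many pieces must serve all scales, and the pyramids must leave the network unchanged near their own targets.

## 4 Lower bounds

The third step in Theorem 2 cannot be removed, even if we drop property 1 and replace $1+\varepsilon$ by an arbitrary constant.

**Theorem 3.** *For every $d\ge3$ and $C>1$ there is a piecewise linear sphere $\mathcal M\subset\mathbb R^d$ with the following property. Let $F$ be a ReLU network with zero set $\mathcal M$, and let $U$ be an open neighborhood of $\mathcal M$. Suppose that from almost every $x_0\in U$ some trajectory has $x_2\in\mathcal M$. Then on a nonempty open set of starting points in $U$, the iteration stops at a point $x_1\in\mathcal M$ with*

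$$\|x_1-x_0\|>C\,r(x_0).$$

In $\mathbb R^3$ the example is the boundary of a pyramid over a star with many long spikes.

The next theorem shows that the two steps in Theorem 1 are necessary. It also explains the restriction to bounded sets.

**Theorem 4.** *Let $\mathcal M$ be a watertight piecewise linear hypersurface in the unit ball of $\mathbb R^d$. Let $F$ be a ReLU network with zero set $\mathcal M$ and $m$ pieces.*

1. *Every neighborhood of $\mathcal M$ contains a nonempty open set from which no single step reaches $\mathcal M$.*
2. *Let $1\le k<d$. If from almost every $x_0$ with $\|x_0\|\le R$ some trajectory has $x_k\in\mathcal M$, then $m^k\ge c_dR^{d-k}$, where $c_d>0$ depends only on $d$. In particular, reaching $\mathcal M$ from all of $\mathbb R^d$ requires at least $d$ steps.*

## 5 Conclusions

On bounded sets, a suitable ReLU network lets Newton projection reach any watertight piecewise linear hypersurface in two steps, or a nearly closest point in three. Both numbers are optimal for $d\ge3$.

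These are representation results, and they make no claim about the networks found by training. We have not bounded the size of our networks. By Theorem 4, with fewer than $d$ steps it cannot be bounded in terms of the dimension and the number of facets alone. Other open directions are to decide between $d$ and $d+1$ for unrestricted starting points, and to treat the vector-valued networks that [4] uses for curves.

## References

[1] A. Abdollahpoorrostam, M. Abroshan, and S.-M. Moosavi-Dezfooli. SuperDeepFool: a new fast and accurate minimal adversarial attack. *NeurIPS*, 2024.

[2] S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6, 1954.

[3] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

[4] M. Atzmon, N. Haim, L. Yariv, O. Israelov, H. Maron, and Y. Lipman. Controlling neural level sets. *NeurIPS*, 2019.

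[5] A. Ben-Israel. A Newton–Raphson method for the solution of systems of equations. *Journal of Mathematical Analysis and Applications*, 15, 1966.

[6] F. Brau, G. Rossolini, A. Biondi, and G. Buttazzo. On the minimal adversarial perturbation for deep neural networks with provable estimation error. *IEEE TPAMI*, 2022.

[7] F. Brunck, C. Hertrich, K. Rueß, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

[8] J. Chibane, A. Mir, and G. Pons-Moll. Neural unsigned distance fields for implicit function learning. *NeurIPS*, 2020.

[9] B. Dacorogna and P. Marcellini. *Implicit Partial Differential Equations*. Birkhäuser, 1999.

[10] B. Ma, Z. Han, Y.-S. Liu, and M. Zwicker. Neural-Pull: learning signed distance functions from point clouds by learning to pull space onto surfaces. *ICML*, 2021.

[11] S.-M. Moosavi-Dezfooli, A. Fawzi, and P. Frossard. DeepFool: a simple and accurate method to fool deep neural networks. *CVPR*, 2016.

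[12] T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6, 1954.

## A Proofs

### A.1 Preliminaries

*Proof of Lemma 1.* Let $A$ contain a $\delta$-net of the unit vectors in each of the finitely many normal cones of $K$. Clearly $g_K\le\mathrm d_K$. For $x\notin K$, let $q$ be its closest point in $K$ and write $x=q+Dn$ with $\|n\|=1$. Some $a\in A$ in the normal cone at $q$ has $\|a-n\|\le\delta$. Hence $\ell_a(x)=D\langle a,n\rangle\ge(1-\delta^2/2)D$.

The step using any $\ell_a$ is $x^+=x-\ell_a(x)a$. For every point $y$, expanding the square gives

$$\|x^+-y\|^2=\|x-y\|^2-\ell_a(x)^2+2\ell_a(x)\ell_a(y). \tag{2}$$

Take $y=q$. Since $\ell_a(q)\le0$, we obtain $\|x^+-q\|^2\le D^2-g_K(x)^2\le\delta^2D^2$. This proves both remaining claims. ∎

The set $P$ is a union of closed cells of a hyperplane arrangement, and $\mathcal M$ is the union of the walls separating these cells from the other cells. If $\mathcal M$ is bounded, we can therefore fix a finite triangulation of it in which every face lies in a $(d-1)$-simplex, called a *facet*. For a facet $\tau$, let $\nu_\tau$ be a unit normal and $h_\tau$ the signed distance to its hyperplane.

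**Lemma 2.** *If $y\in\mathcal M$ and $v$ is orthogonal to the normals of all facets containing $y$, then $y+tv\in\mathcal M$ for all small $|t|$.*

*Proof.* The hyperplanes of these facets cut a small ball about $y$ into open cells that miss $\mathcal M$. Each cell lies inside or outside $P$. Both kinds occur, because $y\in\partial P$ and $P$ is the closure of its interior. The point $y+tv$ lies in the closure of every cell. ∎

**Reduction to bounded surfaces.** We prove Theorems 1 and 2 by constructing, for bounded $\mathcal M$, a piecewise linear $f\ge0$ with zero set $\mathcal M$. Changing its sign on $P$ gives a representing network with the same trajectories.

In both constructions, trajectories from $B$ have length at most $C_1r(x_0)$. The constant $C_1$ depends only on $d$ and on a finite set containing the facet normals. This gives the unbounded case as follows.

Take concentric axis-parallel cubes $Q_0,Q_1,Q_2$ of increasing size. Construct $f$ for the closure of $\operatorname{int}(P\cap Q_2)$, whose boundary agrees with $\mathcal M$ inside $Q_2$. Only coordinate normals have been added, so $C_1$ is independent of the cubes. For large $Q_0$, the distance $r$ is therefore unchanged on $B$, and trajectories from $B$ stay in the interior of $Q_0$.

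Let $g$ and $\chi$ be the $L_\infty$ distances to $\mathcal M$ and to $Q_0$. Both are piecewise linear. Choose $L$ with $L\chi\ge|f-g|$ outside $Q_1$. The function

$$\operatorname{median}\{f-L\chi,\ g,\ f+L\chi\}$$

equals $f$ on $Q_0$, equals $g$ outside $Q_1$, and lies between $f$ and $g$ everywhere. Its zero set is thus $\mathcal M$, as required.

### A.2 Proof of Theorem 1

Let $X$ be a ball containing $B$ and a neighborhood of $\mathcal M$. The *prism* of a facet is $\Pi_\tau=\tau+\mathbb R\nu_\tau$. On it we have $|h_\tau|\ge r$, and a step using a nonzero multiple of $h_\tau$ ends in $\tau$.

**Some prism is closer than the surface.** Let $x\notin\mathcal M$ and let $y\in\mathcal M$ be a closest point. By Lemma 2, $x-y$ lies in the span of the normals of the facets containing $y$. There are finitely many sets of normals. So for some $c\in(0,1/2]$ depending only on them, one of the lines $y+\mathbb R\nu_\tau$ with $y\in\tau$ passes within $(1-c)r(x)$ of $x$. The projection $z$ of $x$ onto this line satisfies

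$$z\in\Pi_\tau,\qquad\|x-z\|\le(1-c)r(x),\qquad|h_\tau(z)|\le r(x)\le r(z)/c.$$

Let $r_\infty$ be the $L_\infty$ distance to $\mathcal M$ and put $C_0=2\sqrt d/c$. Then $z$ belongs to

$$O_\tau=\text{the closure of }\{p\in\operatorname{int}\Pi_\tau \mid |h_\tau(p)|<C_0r_\infty(p)\}.$$

**Disjoint targets.** Take a cube whose interior contains these points $z$ for all $x\in X\setminus\mathcal M$. Triangulate it so that $r_\infty$ is affine on every simplex and every $O_\tau$ meets the cube in a subcomplex. Keep the $d$-simplices that lie in some $O_\tau$, and assign one such $\tau$ to each. They cover the points $z$.

A kept simplex meets $\mathcal M$ in a face $\sigma$, possibly empty. Let $\omega$ be the opposite face. The points of the simplex have the form $(1-s)y+sw$ with $y\in\sigma$ and $w\in\omega$, where $s=1$ if $\sigma$ is empty. At such a point $r\ge r_\infty\ge c_1s$, for a constant $c_1>0$.

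Subdivide $\omega$ into simplices $\omega_j$ of diameter at most $\zeta$. Put $\Delta_j=\operatorname{conv}(\sigma\cup\omega_j)$, choose $b_j\in\operatorname{int}\Delta_j$ within $\zeta$ of $\omega_j$, and put $K_j=\operatorname{conv}(\sigma\cup\{b_j\})$. Replacing $w$ by $b_j$ shows that $\mathrm d_{K_j}\le2\zeta r/c_1$ on $\Delta_j$.

Do this for every kept simplex. Since $r(z)\le2r(x)$, a small enough $\zeta$ gives

$$\min_j\mathrm d_{K_j}\le(1-c/2)\,r\quad\text{on }X, \tag{3}$$

where points of $\mathcal M$ are included by continuity.

The $\Delta_j$ have disjoint interiors. If $h_j$ is the function $h_\tau$ of the assigned facet, then $r\le|h_j|\le C_0r$ on $\Delta_j$. Comparing with the closest point of $K_j$ gives, everywhere,

$$|h_j|\le C_0r+(C_0+1)\mathrm d_{K_j}. \tag{4}$$

A ball about $b_j$ lies in $\Delta_j$. Shrinking it toward points of $\sigma$ gives $\rho\in(0,1/2]$ such that the ball of radius $\rho r(q)$ about any $q\in K_j$ lies in $\Delta_j$. Consequently,

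$$x\notin\mathcal M,\quad \mathrm d_{K_j}(x)\le\rho r(x)/2\quad\Longrightarrow\quad x\in\operatorname{int}\Delta_j. \tag{5}$$

**The network.** Put $\eta=\rho/(8\sqrt d\,C_0)$ and

$$f=\min_j\max\{\eta|h_j|,\ g_{K_j}\},$$

where the accuracy $\delta$ of Lemma 1 is chosen last. Equations 3 and 4 give $f\le(1-c/2)r$ on $X$. If $f(x)=0$, then $x\in K_j$ and $h_j(x)=0$ for some $j$, so $r(x)=0$. Hence the zero set of $f$ is $\mathcal M$.

For $x\notin\mathcal M$ we make three observations.

(a) If $g_{K_j}(x)\le\eta|h_j(x)|$, then Equation 4 and $g_{K_j}\ge\mathrm d_{K_j}/2$ give $\mathrm d_{K_j}(x)\le4\eta C_0r(x)\le\rho r(x)/2$. By Equation 5, $x\in\Delta_j$. A step using $\pm\eta h_j$ therefore ends on $\mathcal M$.

(b) If $\mathrm d_{K_j}(x)<\eta r(x)$, then $x\in\operatorname{int}\Delta_j$, and

$$g_{K_j}(x)<\eta|h_j(x)|\le\frac{\rho\, r(x)}{8\sqrt d}.$$

For $i\ne j$, Equation 5 gives $g_{K_i}(x)>\rho r(x)/4$. So only $\pm\eta h_j$ can be active, and (a) applies.

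(c) Suppose the step uses a piece of $g_{K_j}$ and $g_{K_j}(x)\le(1-c/2)r(x)$. For small $\delta$, the closest point $q\in K_j$ has $\|x-q\|\le(1-c/4)r(x)$, so $r(q)\ge cr(x)/4$. Lemma 1 gives $\|x^+-q\|\le4\delta r(q)/c$. For small $\delta$, the point $x^+$ satisfies (b).

Every step from $X\setminus\mathcal M$ falls under (a) or (c). Thus two steps suffice, and their total length is at most $3C_0r(x_0)$.

**Unrestricted starting points.** Fix $p\in\mathcal M$. Take $X$ so large that $\frac12\|x-p\|_\infty\le\frac34r(x)$ outside it, and put

$$f'(x)=\min\{f(x),\tfrac12\|x-p\|_\infty\}.$$

Now $f'\le(1-c/2)r$ everywhere. Observation (b) remains valid because $\frac12\|x-p\|_\infty\ge r(x)/(2\sqrt d)$. So after any step that uses a piece of $f$, at most one more step is needed. Every other step makes one more coordinate agree with $p$, and $d$ of them reach $p$. The total is at most $(d-1)+2$. ∎

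### A.3 Proof of Theorem 2

Fix $\varepsilon_0\in(0,1/20)$, small in terms of $\varepsilon$. Let $X$ be a ball containing $\mathcal M$ and all points within $2r(x)$ of any $x\in B$. We first build a min–max expression in exact distance functions, and then apply Lemma 1.

**Geometry near a face.** Let $\sigma$ be a nonempty face, $b$ its barycenter, and $W$ the orthogonal complement of its direction space. We call $\sigma$ a *ridge* if $\dim W=2$ and *small* if $\dim W\ge3$. For each face $\sigma'\supseteq\sigma$, let $\Gamma_{\sigma'}$ be the cone generated by the projection of $\sigma'-b$ onto $W$. Put

$$\Gamma=\bigcup_{\sigma'\supseteq\sigma}\Gamma_{\sigma'},\qquad N=\{n\in W \mid \langle n,u\rangle\le0\text{ for all }u\in\Gamma\}.$$

For $y\in\sigma$, let $\lambda(y)$ be the largest $s\in[0,1]$ with $y\in(1-s)\sigma+sb$. This is the smallest barycentric coordinate of $y$ times the number of vertices.

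If a polytope $K$ misses the relative interior of $\sigma$, then on $\sigma$ the function $\mathrm d_K$ is at least a positive multiple of $\lambda$. To see this, subdivide $\sigma$ so that $\lambda$ and the $L_\infty$ distance to $K$ are affine on each simplex, and compare them at the vertices.

There is thus $\rho>0$ such that for all $y\in\sigma$:

- (G1) $\mathrm d_{\sigma'}(y)\ge\rho\lambda(y)$ for every face $\sigma'$ not containing $\sigma$.
- (G2) Unless $\sigma$ is a vertex, some proper face $\sigma'$ of $\sigma$ has $\mathrm d_{\sigma'}(y)\le\lambda(y)/\rho$.
- (G3) $y+u\in\sigma'$ whenever $\sigma'\supseteq\sigma$, $u\in\Gamma_{\sigma'}$ and $\|u\|\le\rho\lambda(y)$.

Property (G3) holds at $b$ and extends to $y$ by convexity.

For $\kappa>0$ and a unit vector $\theta\in W$, define the *sleeve* and the *fin*

$$V=\{y+v \mid y\in\sigma,\ v\in W,\ \|v\|\le\kappa\lambda(y)\},$$

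$$K_\theta=\{y+t\theta \mid y\in\sigma,\ 0\le t\le\kappa\lambda(y)\}=\operatorname{conv}(\sigma\cup\{b+\kappa\theta\}).$$

**Lemma 3.** *Let $\sigma$ be small and $e>0$. There is a finite family $\mathcal F$ of finite sets of unit vectors in $W\setminus\Gamma$ with the following properties, where $U_S=\{n\in W \mid \langle n,\theta\rangle>0\text{ for all }\theta\in S\}$.*

1. *The cones $U_S$, $S\in\mathcal F$, cover $N\setminus\{0\}$.*
2. *Each $\operatorname{conv}S$ contains a vector of norm less than $e$.*
3. *No vector of $\bigcup\mathcal F$ lies in any $U_S$. In particular, none lies in $N$.*

*Proof.* If $N=\{0\}$, take $\mathcal F$ empty. Otherwise let $n\in N$ be a unit vector, and take orthogonal complements within $W$.

We claim that $n^\perp\setminus N$ positively spans $n^\perp$. If not, $N$ contains an open half-space of $n^\perp$. Since $N$ is closed and $\dim n^\perp\ge2$, it then contains a line $\mathbb Rv\subset n^\perp$. This forces $\Gamma\subset v^\perp$, so every facet containing $\sigma$ has normal parallel to $v$. Lemma 2 at $b$ now gives $n\in\Gamma$, contradicting $n\in N$.

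Choose a finite set $E_n$ of unit vectors in $n^\perp\setminus N$ that positively spans $n^\perp$. For $n'$ near $n$, its normalized projection onto $n'^\perp$ still spans positively and stays away from $N$. By compactness, there is $\xi>0$ such that all the sets $E_n$ can be chosen at distance greater than $2\xi$ from $N$.

For small $t>0$, depending on $n$, put $S_n=\{(w+tn)/\sqrt{1+t^2} \mid w\in E_n\}$. Then $n\in U_{S_n}$, property 2 holds, and $S_n$ is at distance greater than $\xi$ from $N$.

Moreover, every unit $x$ with $\langle x,\theta\rangle\ge0$ for all $\theta\in S_n$ satisfies $\|x-n\|<\xi$. Indeed, $0\in\operatorname{conv}E_n$ gives $\langle x,n\rangle\ge0$, and positive spanning bounds the component of $x$ in $n^\perp$ by $O(t)$.

These four conditions survive small perturbations of $S_n$, the last by compactness of the sphere. So we may move $S_n$ off the nowhere dense cone $\Gamma$. Finitely many of the $U_{S_n}$ cover the unit vectors of $N$, which gives property 1. Their unit vectors are within $\xi$ of $N$, which gives property 3. ∎

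**The construction.** Process the faces in order of nondecreasing dimension. Each face $\sigma$ receives a tolerance $e=e_\sigma\in(0,\varepsilon_0]$, a weight $c=c_\sigma\in(1-e,1)$, and finitely many *terms*. A term is $c$ times a maximum of distances to polytopes, so it is 1-Lipschitz. Let $\varphi_\sigma$ be the minimum of $r$, the terms of $\sigma$, and all earlier terms. We maintain

$$\varphi_\sigma\le c_\sigma\mathrm d_\sigma\quad\text{on }X. \tag{6}$$

*Step 1: the tolerance.* Choose $e$ so that

$$(1-e)^2>\sqrt{c_{\sigma'}}\quad\text{for every earlier face }\sigma'. \tag{7}$$

For $x\in X\setminus\sigma$, let $y$ be its closest point in $\sigma$ and put $D=\mathrm d_\sigma(x)$. Call $x$ *central* if $\lambda(y)\ge\mu D$. A central point has the form $y+Dn$ with $n$ a unit vector in $W$.

We choose $\mu>0$ so small that every noncentral point satisfies

$$\varphi_{\sigma'}(x)\le(1-e)^2D\quad\text{for some earlier }\sigma'. \tag{8}$$

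For a vertex, $\lambda=1$ and $X$ is bounded, so a small $\mu$ makes every point central. Otherwise (G2) and Equation 6 give $\varphi_{\sigma'}(x)\le c_{\sigma'}(1+\mu/\rho)D$ for a proper face $\sigma'$. Equation 7 then gives Equation 8 for small $\mu$.

A facet or ridge receives any weight in $(1-e,1)$ and the single term $c\,\mathrm d_\sigma$, so Equation 6 holds. For a ridge we also carry out Step 4. For a small face we carry out all the remaining steps.

*Step 2: outer directions and the weight.* Take $\mathcal F$ from Lemma 3, and call the vectors of $\bigcup\mathcal F$ *outer directions*. By compactness, there is $\alpha\in(0,1)$ such that every unit $n\in W$ satisfies one of the following:

- (A) $\langle n,u\rangle\ge\alpha$ for some unit $u\in\Gamma$.
- (B) $\langle n,\theta\rangle\ge\alpha$ for all $\theta$ in some $S\in\mathcal F$.

Let $x=y+Dn$ be central and satisfy (A). For $t=\min\{\alpha,\rho\mu\}D$, property (G3) gives $y+tu\in\mathcal M$, and $\|x-y-tu\|^2\le D^2-t^2$. Hence

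$$r(x)\le c'D,\qquad c'=\sqrt{1-\min\{\alpha,\rho\mu\}^2}. \tag{9}$$

Choose $c$ with $\max\{c',1-e\}<c<1$.

*Step 3: inner directions.* An outer direction $\theta$ lies outside $\Gamma\cup N$, so $0<\mathrm d_\Gamma(\theta)<1$. Its closest points in $\Gamma$ have norm at most one. We can therefore choose a unit $u$ in the relative interior of some facet cone $\Gamma_\tau$ with

$$\mathrm d_{[0,u]}(\theta)<\min\{1,\ \mathrm d_\Gamma(\theta)/\sqrt c\}.$$

Do this for every $\theta$. For each distinct $u$ obtained, define the *inner directions* $u^\pm=u\cos\beta\pm\nu_\tau\sin\beta$. A sufficiently small $\beta>0$ ensures:

- (I1) The last displayed inequality holds with either of $u^\pm$ in place of $u$.
- (I2) $\mathrm d_\Gamma(u^\pm)=\sin\beta$, and $\mathrm d_{\Gamma_{\sigma'}}(u^\pm)\ge10\sin\beta$ for each $\sigma'\supseteq\sigma$ that is not a facet.
- (I3) Each inner direction is at distance at least $1.8\sin\beta$ from the ray through any other.

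For the two members of one pair, the distance in (I3) is $\sin2\beta$. For different pairs it stays bounded below as $\beta\to0$.

*Step 4: the sleeve.* Choose $\kappa\le\rho/11$ so small that:

- (S1) At $y+v\in V$ we have $r=\mathrm d_\Gamma(v)$, and every face not containing $\sigma$ is at distance at least $10\|v\|$.
- (S2) At $y+v\in V$ every earlier term is at least $2\|v\|$.
- (S3) $\mathrm d_V\ge4r$ on the inner fins of all earlier faces.

Here inner and outer fins are the fins in the inner and outer directions. Property (S1) follows from (G1), (G3) and projection onto $W$. It has two consequences, which we may assume for earlier faces. First, on each inner or outer fin of $\sigma$, the distance $r$ is a positive constant times $\mathrm d_\sigma$. Second, by (I2), on an inner fin every face other than a facet is at distance at least $10r$.

By the first consequence, each polytope of an earlier term meets $\mathcal M$ only in its own face. It therefore misses the relative interior of $\sigma$, and its distance from $y\in\sigma$ is at least a fixed multiple of $\lambda(y)$. This gives (S2) for small $\kappa$.

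For (S3), let $x$ lie on an inner fin of an earlier face $\sigma'$, and let $y+v\in V$. By (G1),

$$\|v\|\le\frac\kappa\rho\,\mathrm d_{\sigma'}(y)\le\frac\kappa\rho\big(\|x-y\|+\mathrm d_{\sigma'}(x)\big).$$

Hence $\mathrm d_V(x)\ge\frac12\mathrm d_\sigma(x)-\frac\kappa\rho\mathrm d_{\sigma'}(x)$. The first summand is at least $5r(x)$, and $\mathrm d_{\sigma'}(x)$ is a fixed multiple of $r(x)$. So (S3) holds for small $\kappa$.

*Step 5: the terms.* Give $\sigma$ the *outer terms* and *inner terms*

$$T_S=c\max_{\theta\in S}\mathrm d_{K_\theta}\quad(S\in\mathcal F),\qquad T_u=c\max\{\mathrm d_{K_{u^+}},\mathrm d_{K_{u^-}}\}.$$

Suppose $x=y+Dn$ is central and satisfies (B). With $t=\min\{\alpha,\kappa\mu\}D$, the points $y+t\theta\in K_\theta$ show that $T_S(x)\le c\sqrt{D^2-t^2}$. Together with Equations 8 and 9, this gives $\gamma>0$ such that

$$\varphi_\sigma\le(1-\gamma)\,c\,\mathrm d_\sigma\quad\text{on }X. \tag{10}$$

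In particular Equation 6 holds, and the construction is complete.

Let $\varphi$ be the minimum of all terms. The facet terms give $\varphi\le r$, and hence $\varphi\le\varphi_\sigma$ for every $\sigma$.

**Lower bounds on the terms.** We claim that

$$T_S\ge c(1-e)\,\mathrm d_\sigma,\qquad T_u\ge c\,\mathrm d_\tau, \tag{11}$$

where $\tau$ is the facet associated with $u$.

For the first, let $x\notin\sigma$ have closest point $y\in\sigma$, and write $x=y+Dn$ with $\|n\|=1$. By Lemma 3(2), some $\theta\in S$ has $\langle n,\theta\rangle\le e$. Let $q=y'+t\theta$ be the closest point of $K_\theta$ to $x$. Projection onto $K_\theta$ is 1-Lipschitz and fixes $y$, so $t\le\|q-y\|\le D$. Thus

$$\|x-q\|\ge\langle n,x-y'\rangle-te\ge(1-e)D.$$

For the second, the two fins are mirror images in the hyperplane of $\tau$, and they project into $\tau$ by (G3). One of them lies on the closed side opposite to $x$. Projecting it onto the hyperplane does not increase its distance from $x$.

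It follows that every term of any face $\sigma$ is at least $(1-e_\sigma)^2r$.

**Lemma 4.** *There is $\xi>0$ with the following properties. On an outer fin of $\sigma$, every term except the inner terms of $\sigma$ is at least $\varphi+\xi r$. On an inner fin, every term except the facet terms is at least $\varphi+\xi r$.*

*Proof.* Let $x=y+t\theta$, $t>0$, lie on an outer fin, so $r(x)=t\,\mathrm d_\Gamma(\theta)$. By (I1), some inner term is at most $k_\theta t$, for a constant

$$k_\theta<\min\{c,\ \sqrt c\,\mathrm d_\Gamma(\theta)\}.$$

Earlier terms are at least $2t$ by (S2). Later terms are at least $\sqrt c\,r(x)$ by Equation 7. By Lemma 3(3), each $S\in\mathcal F$ contains some $\theta'$ with $\langle\theta,\theta'\rangle\le0$, so $T_S(x)\ge ct$. Each of these bounds exceeds $k_\theta t$ by a fixed multiple of $r(x)$.

Now let $x=y+tu^\pm$ lie on an inner fin, so $r(x)=t\sin\beta\le t/10$. Every term other than a facet term is at least $1.5\,r(x)$. This follows from (S2) for earlier terms, from Equation 11 for outer terms of $\sigma$, from (I3) for inner terms of $\sigma$, and from (S3) for later terms. Since $\varphi\le r$ and there are finitely many fins, the lemma follows. ∎

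**The network.** Replace each $\mathrm d_K$ in each term by $g_K$, and let $f$ be the resulting minimum. The accuracy $\delta\le\varepsilon_0$ is chosen small after all the constants above. We enlarge the sets $A$ of Lemma 1 in two cases.

For a facet $\tau$, include $\pm\nu_\tau$.

For a ridge $\sigma$, each $a\in A\setminus W$ has $\ell_a(b)<0$. So for some $\zeta>0$, all these vectors satisfy $\ell_a(y)\le-\zeta\lambda(y)$ on $\sigma$. At central points this gives $\ell_a(x)\le(1-\zeta\mu)\mathrm d_\sigma(x)$. Add a net of the unit circle of $W$ so fine that, at central points, only vectors in $W$ attain the maximum in $g_\sigma$. Also make $A\cap W$ invariant under rotation by a right angle.

We have

$$(1-\delta^2/2)(1-\varepsilon_0)^2\,r\le f\le\varphi\le r.$$

Every piece of $f$ has the form $c_\sigma\ell_a$. This proves that the zero set is $\mathcal M$, and gives property 1.

A piece active at $x\notin\mathcal M$ comes from a term whose approximation attains the minimum, and from a polytope $K$ of that term with

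$$c_\sigma\ell_a(x)=c_\sigma g_K(x)=f(x).$$

We say that the step *uses* this term and this polytope.

**Length of a trajectory.** In this paragraph, implied constants are absolute. A step from $x\notin\mathcal M$ has length $\ell_a(x)=(1+O(\varepsilon_0))r(x)$. We find $y\in\mathcal M$ with

$$\|x-y\|\le(1+O(\varepsilon_0))r(x),\qquad\ell_a(y)\le O(\sqrt{\varepsilon_0})\,r(x).$$

For a facet, ridge or outer term of $\sigma$, take the closest point of $\sigma$. The first bound follows because the term is at least $(1-e)^2\mathrm d_\sigma$. The second holds because $\sigma\subset K$.

For an inner term, let $q$ be the closest point of the fin on the side opposite to $x$, and let $y\in\tau$ be its projection. Then

$$r(x)^2+\|q-y\|^2\le\|x-y\|^2+\|q-y\|^2\le\|x-q\|^2\le(1+O(\varepsilon_0))r(x)^2.$$

Both fins contain a point at distance $\|q-y\|$ from $y$, so $\ell_a(y)\le\|q-y\|$. This gives both bounds.

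Equation 2 now yields $r(x^+)\le O(\varepsilon_0^{1/4})r(x)$. Summing a geometric series bounds the length of a trajectory by $(1+O(\varepsilon_0^{1/4}))r(x_0)\le(1+\varepsilon)r(x_0)$. In particular, trajectories from $B$ stay in $X$.

**Number of steps.** Let $x\notin\mathcal M$ lie on a trajectory from $B$. If the step uses the term of a facet or ridge, then $x$ is central for that face. This follows from Equation 8, since $(1-e)^2<(1-\delta^2/2)c$ for small $\delta$.

*Facet terms.* At a central point, $g_\tau=\mathrm d_\tau$. By Lemma 1 the step ends on $\mathcal M$.

*Ridge terms.* Here $a\in W$, so $x^+=y+v$ with $v\in W$ and $v\perp a$. By Lemma 1, $\|v\|\le\delta\lambda(y)/\mu$, so $x^+\in V$ for small $\delta$. Suppose $x^+\notin\mathcal M$. Since $f(x^+)\le\|v\|$, properties (S1) and (S2) show that the next step uses a facet term or the same ridge term. In the latter case, rotation invariance gives $v/\|v\|\in A$, so $g_\sigma(x^+)=\mathrm d_\sigma(x^+)$. In both cases the next step ends on $\mathcal M$.

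*Inner and outer terms.* Let $K$ be the fin used and $q$ its closest point to $x$. For small $\delta$, Equation 10 gives $\|x-q\|\le(1-\gamma/2)\mathrm d_\sigma(x)$. Therefore

$$\mathrm d_\sigma(q)\ge\tfrac\gamma2\,\mathrm d_\sigma(x)\ge\tfrac\gamma2\|x-q\|.$$

On $K$, the distance $r$ is a fixed positive multiple of $\mathrm d_\sigma$. Lemma 1 thus gives $\|x^+-q\|\le C_2\delta\,r(q)$, with $C_2$ independent of $\delta$ and $x$.

The terms are 1-Lipschitz, their approximations have relative error at most $\delta^2/2$, and $\varphi(q)\le r(q)$. For small $\delta$, the gap in Lemma 4 therefore excludes the same terms at $x^+$ as at $q$. So a step using an outer term is followed by one using an inner term, and a step using an inner term is followed by one using a facet term.

Every trajectory from $B$ thus reaches $\mathcal M$ within three steps. If $d=2$ there are no small faces, and two steps suffice. ∎

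### A.4 Proof of Theorem 3

We use the following observation here and in the next proof. If $v\in\mathcal M$, every piece active sufficiently near $v$ is active at $v$, and so vanishes there. No such piece is constant, since $\mathcal M$ has empty interior. Near $v$, each step is therefore an orthogonal projection onto one of finitely many hyperplanes through $v$. In particular, it does not increase the distance from $v$.

**The surface.** First let $d=3$, and write $z(x)$ for the third coordinate. Take $R\ge1$, put $\rho=1/(8R)$, and take an integer $n\ge3$. Choose $R$ and $n$ so large that

$$2\rho+\frac\pi n+\frac1R<\frac1{2C}.$$

In the plane $z=-1$, form the star polygon with $2n$ vertices at polar angles $\pi j/n$, whose radii alternate between $R$ and $\rho$. Let $P$ be the pyramid over this polygon with apex $0$. Its boundary $\mathcal M$ is a piecewise linear sphere, and near $0$ it agrees with a cone $\Gamma$.

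Every side facet contains a vertex of radius $\rho$. Hence, for all $p\in\Gamma$ and all unit normals $\nu$ of side facets,

$$z(p)\le-\frac{\|p\|}{2R},\qquad|z(\nu)|\le\rho. \tag{12}$$

**The second step is perpendicular to a facet.** Consider small $x_0\in U$ whose direction is within distance $\rho$ of $(0,0,1)$. By Equation 12,

$$\langle x_0,p\rangle<0\quad\text{for all }p\in\Gamma\setminus\{0\}. \tag{13}$$

For each pair $\pi_1,\pi_2$ of the available projections, the map $\pi_2\pi_1$ has rank one or two. Discard the points $x_0$ in its kernel. If the rank is two, also discard the points that it maps to an edge of $\Gamma$, or to a side facet whose plane differs from the image of $\pi_2$. In total we discard a null set.

Choose a remaining $x_0$ with a trajectory $x_1=\pi_1x_0$, $x_2=\pi_2x_1\in\mathcal M$. If $\pi_2\pi_1$ had rank one, the two planes would be perpendicular, and $\pi_2\pi_1$ would be the orthogonal projection onto their intersection. Then $\langle x_0,x_2\rangle=\|x_2\|^2>0$, contrary to Equation 13.

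So the rank is two, and $x_2$ lies in the relative interior of a side facet whose plane is the image of $\pi_2$. Thus $x_1=x_2+t\nu$ with $x_2\perp\nu$.

**That step is too long.** Since $\langle x_1,x_0\rangle=\|x_1\|^2>0$, we have $z(x_1)\ge-\rho\|x_1\|$. Together with Equation 12, this gives

$$-\rho\|x_1\|\le z(x_1)\le-\frac{\|x_2\|}{2R}+\rho\|x_1\|.$$

It follows that $\|x_2\|\le4R\rho\|x_1\|=\|x_1\|/2$. Hence $\|x_1-x_2\|\ge\|x_1\|/2$.

It also follows that $|z(x_1)|\le\rho\|x_1\|$, so the direction of $x_1$ is within $2\rho$ of a horizontal unit vector. That vector is within $\pi/n$ of the horizontal direction of a spike, which is in turn within $1/R$ of $\Gamma$. Therefore $r(x_1)<\|x_1\|/(2C)$, and

$$\|x_1-x_2\|>C\,r(x_1).$$

The piece used in the second step agrees with $F$ on an open set whose closure contains $x_1$. From the points of this set near $x_1$, the only possible step is $\pi_2$. It ends in the same facet, and the strict inequality persists. These points form the required open set.

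**Higher dimensions.** For $d>3$, use the boundary of $P\times[-1,1]^{d-3}$. Choose $v\in\{0\}\times(-1,1)^{d-3}$ generically, so that every piece vanishing at $v$ vanishes on all of $\{0\}\times\mathbb R^{d-3}$. Near $v$, both $F$ and $r$ depend only on the first three coordinates, and steps leave the other coordinates fixed. The argument above applies in those three coordinates. ∎

### A.5 Proof of Theorem 4

(1) Let $v$ be a vertex of $\operatorname{conv}\mathcal M$. There is a nonempty open cone of points $x_0$, with apex $v$, such that $\langle x_0-v,p-v\rangle<0$ for all $p\in\mathcal M\setminus\{v\}$. For $x_0$ near $v$, every step satisfies

$$\langle x_0-v,x_1-v\rangle=\|x_1-v\|^2.$$

So $x_1\in\mathcal M$ forces $x_1=v$, which happens only when $x_0$ lies on one of finitely many lines. Removing these lines leaves a nonempty open set, since $d\ge2$.

(2) Fix one of the $m^k$ sequences of $k$ pieces, and choose a $(d-k)$-dimensional subspace $E$ orthogonal to their gradients. Steps using these pieces preserve the projection onto $E$. If they take $x_0$ to $\mathcal M$, the projection of $x_0$ onto $E$ has norm at most one. Such points occupy volume at most $2^dR^k$ in the ball of radius $R$. Writing $\omega_d$ for the volume of the unit ball, we obtain $m^k2^dR^k\ge\omega_dR^d$. ∎
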